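\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\RandomLevel}{\texttt{RandomLevel}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}[section]

\title{A Simple Proof that Parities Are Efficiently and Replicably Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Noivirt, Sorrell and Tsfadia that parities have a polynomial-time replicable PAC learner over arbitrary distributions. The algorithm inserts its examples into a chain of subspaces, following the greedy partition of Kaplan et al.\ [STOC `25], and uses a uniformly random level of the chain. Replicability follows by expanding the squared distance between the chains of two executions: its first-order terms cancel in expectation. No sensitivity analysis, concentration inequality or uniform convergence theorem is invoked.

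The argument also gives a better bound. It lowers the sample complexity from $O\big(\frac{d^6\log(1/\rho)}{\rho^2\eps^2}+\frac{\log(1/\delta)}{\eps}\big)$ to $O\big(\frac{d^3}{\rho^2\eps}+\frac{\log(1/\delta)}{\eps}\big)$, and makes the same improvement for the replicable linear span problem over any field.
\end{abstract}

\tableofcontents

\section{Introduction}

A learning algorithm is replicable if, when it is rerun on fresh data with the same random coins, it is likely to return exactly the same hypothesis~\cite{GKM21,ILPS22}. Every efficient statistical query (SQ) algorithm can be made replicable~\cite{ILPS22}. Parities are hard in the SQ model~\cite{Kea98} but can be learned efficiently with differential privacy~\cite{KLNRS11}, so they are a natural test of how far efficient replicable learning reaches.

After results for restricted distributions~\cite{ILPS22,KKVZ24}, Noivirt, Sorrell and Tsfadia~\cite{NST26} gave an efficient replicable parity learner for all distributions. They split the sample into linearly independent sets with the stable partition of Kaplan, Mansour, Moran, Stemmer and Tur~\cite{KMMST25}, and count how many of the sets span each subspace. Their main task is to show that all these counts are concentrated simultaneously. This takes the $\ell_1$ and $\ell_\infty$ sensitivity bounds of~\cite{KMMST25}, McDiarmid's inequality, a symmetrization, and the Efron--Stein inequality. A Chernoff bound and a union bound over hypotheses then give accuracy.

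In this work we keep the partition, simplify the rule that selects a subspace, and replace the analysis. We follow two executions side by side and track one number, a squared distance between their states. Beyond basic linear algebra and conditional expectation, the only tool is the Cauchy--Schwarz inequality.

\subsection{Our Results}

We prove the main theorem of~\cite{NST26} in the following sharper form. As in that work, the learner is proper, and it is replicable on every distribution of labeled examples, whether or not a parity fits the labels.

\begin{theorem}[Replicable Learning of Parities]\label{thm:intro:parities}
Parities over $\bbF_2^d$ can be realizably $(\eps,\delta)$-PAC learned, $\rho$-replicably and in polynomial time, from
$O\big(\frac{d^3}{\rho^2\eps}+\frac{\log(1/\delta)}{\eps}\big)$ examples.
\end{theorem}

The learner comes from an algorithm for the linear span problem, which strengthens Theorem~2 and Corollary~1 of~\cite{NST26}.

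\begin{theorem}[Replicable Linear Span]\label{thm:intro:span}
Over any field $\bbF$, there is a $\rho$-replicable polynomial-time algorithm that, on any $m\ge 8d^3/(\rho^2\eps)$ vectors in $\bbF^d$, returns a subspace of their span containing at least $(1-\eps)m$ of them. If the vectors are i.i.d.\ and $m\ge 16d^3/(\rho^2\eps)+2\log(1/\delta)/\eps$, then with probability at least $1-\delta$ this subspace has mass at least $1-\eps$ under their distribution.
\end{theorem}

\subsection{Paper Structure}

Section~\ref{sec:tech} explains the idea and states the key lemma. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes definitions. The two algorithms and their exact guarantees are in Sections~\ref{sec:span} and~\ref{sec:parities}. Appendices~\ref{app:span} and~\ref{app:parities} derive these guarantees from the key lemma, which is proved in Appendix~\ref{app:lemma}.

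\section{Technical Overview}\label{sec:tech}

The span of a sample is not replicable, since a rare direction may appear in one sample and be missing from another. We therefore maintain $T$ nested spans, and give each new vector to the first one that does not already contain it.

\begin{definition}[Chains and insertion]\label{def:chain}
A \emph{chain} $V$ of length $T$ is a sequence of subspaces $V_1\supseteq\dots\supseteq V_T$ of $\bbF^d$, called its \emph{levels}. The \emph{depth} of $x\in\bbF^d$ is
\[
h_V(x):=|\{t: x\in V_t\}|.
\]
To \emph{insert} $x$ into $V$, let $a=h_V(x)$. If $a<T$, replace $V_{a+1}$ by $V_{a+1}+\Span\{x\}$; in this case we say that $x$ is \emph{stored}. If $a=T$, do nothing. The \emph{chain of a sequence} $S$ is obtained by inserting its entries, in order, into the chain whose levels are all $\{0\}$.
\end{definition}

Insertion keeps the levels nested, because $x$ already lies in $V_1,\dots,V_a$. Levels never shrink. Each stored vector raises $\sum_t\dim V_t$ by exactly one, so
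\begin{equation}\label{eq:budget}
\text{at most $dT$ entries of any sequence are stored.}
\end{equation}

\paragraph{Replicable Linear Span (Theorem~\ref{thm:intro:span}).}
An entry that is not stored lies in every level. By~\eqref{eq:budget}, every level thus covers all but $dT$ of the input. We output a random level, and the key lemma says that this is replicable.

\begin{lemma}\label{lem:key}
Let $\cD$ be a distribution over $\bbF^d$ and let $m,T\ge1$. Let $V,W$ be the chains of length $T$ of two independent samples from $\cD^m$, and let $t$ be independent of them and uniform in $\{1,\dots,T\}$. Then
\[
\Pr[V_t\ne W_t]\le \frac{2d}{\sqrt T}.
\]
\end{lemma}

For intuition, suppose that $\cD$ is supported on the standard basis $e_1,\dots,e_d$. A chain is then a list of counters, since $h_V(e_j)$ is the number of copies of $e_j$ seen so far, capped at $T$. One would compare two executions through the squared Euclidean distance between their lists. The inner product of these lists can be written with no reference to the basis:
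\[
\sum_j h_V(e_j)\,h_W(e_j)=\sum_{s,t}\dim(V_s\cap W_t).
\]
The right-hand side makes sense for arbitrary chains, and we use the squared distance $\Phi(V,W)$ that it defines.

Inserting $x$ into $V$ increases $\Phi$ by at most $2(h_V(x)-h_W(x))$, plus $1$ if $x$ is stored. Inserting $y$ into $W$ increases it by at most $2(h_W(y)-h_V(y))$, plus $1$ if $y$ is stored. Since $x$ and $y$ have the same distribution, the depth terms cancel in expectation, and~\eqref{eq:budget} gives $\E\Phi\le2dT$. On the other hand, chains that differ on $b$ levels have $\Phi\ge b^2/(2d)$. So they differ on at most $2d\sqrt T$ levels on average.

\paragraph{From Replicable Linear Span to Parity Learning (Theorem~\ref{thm:intro:parities}).}
As in~\cite{KMMST25,NST26}, we regard a labeled example as a vector in $\bbF_2^{d+1}$. We compute a replicable subspace from these vectors and return a canonical parity that is correct on the whole subspace. Its error is at most the mass outside the subspace.

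\section{Related Work}\label{sec:related}

The closest work is~\cite{NST26}, which contains the only earlier proof we know of for general distributions. The replicable linear span problem, the idea of attacking it with the stable partition, and the reduction from replicable parity learning are taken from there. Previously, \cite{ILPS22} handled the uniform distribution, and~\cite{KKVZ24} handled distributions of small decision tree complexity. Our random level is a form of the shared random threshold of~\cite{ILPS22}. In~\cite{NST26} the threshold is applied to the multiplicities of subspaces, whereas here it is the index of a set in the partition.

The chain is due to Kaplan et al.~\cite{KMMST25}. The vectors stored at level $t$ form the $t$-th set of their partition, so Definition~\ref{def:chain} is a one-pass description of its first $T$ sets. We do not use their sensitivity bounds. Moran and Yan~\cite{MY26} recently improved the sample complexity of private subspace learning, without claiming computational efficiency.

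The pairing $\sum_{s,t}\dim(V_s\cap W_t)$ is also known. It is the scalar product of two filtrations that appears in geometric invariant theory and Harder--Narasimhan theory; see Cornut~\cite{Cor18} for the resulting metric. We prove the two inequalities that we need directly. Expanding a squared distance one step at a time is the usual way to analyze stochastic gradient methods, and our accuracy proof is a standard exponential-moment argument for mistake-bounded learners. What we believe to be new is the use of this distance to compare two independent executions of the greedy partition, which gives Lemma~\ref{lem:key}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Throughout, $\bbF$ is a field, $d\ge1$, and $\eps,\delta,\rho\in(0,1)$. We write $[T]=\{1,\dots,T\}$, $\ip{u,v}=\sum_i u_iv_i$, and $\cD(U)=\Pr_{v\sim\cD}[v\in U]$. The indicator of an event $E$ is $\ind{E}$, and logarithms are natural. A subspace is represented by its basis in reduced row echelon form, so equal subspaces have equal representations. Field operations have unit cost. For non-discrete distributions, we assume as usual that linear dependence among samples is a measurable event.

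\subsection{PAC Learning}

The parity given by $w\in\bbF_2^d$ is the function $x\mapsto\ip{w,x}$. A distribution $\cD$ over $\bbF_2^d\times\bbF_2$ is \emph{realizable} if some $z\in\bbF_2^d$ satisfies $\ip{z,x}=y$ for all $(x,y)$ in its support.

\begin{definition}[Realizable PAC learning of parities]
An algorithm \emph{$(\eps,\delta)$-PAC learns parities} from $m$ examples if, for every realizable $\cD$, on input $S\sim\cD^m$ it returns with probability at least $1-\delta$ a vector $w$ such that $\Pr_{(x,y)\sim\cD}[\ip{w,x}\ne y]\le\eps$.
\end{definition}

\subsection{Replicability}

\begin{definition}[Replicability~\cite{ILPS22}]
An algorithm $\cA$ that takes $m$ inputs and random coins $r$ is \emph{$\rho$-replicable} if, for every distribution $\cD$ on its input domain,
\[
\Pr[\cA(S_1;r)\ne\cA(S_2;r)]\le\rho,
\]
where $S_1\sim\cD^m$, $S_2\sim\cD^m$ and $r$ are independent.
\end{definition}

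\section{Replicable Linear Span}\label{sec:span}

We now state the span algorithm. Its only random choice is the level $t$. We take $T$ to be a power of two so that $t$ can be drawn exactly with fair coins.

\begin{algorithm}[H]
\caption{$\RandomLevel$ (Replicable Linear Span)}
\label{alg:span}
\begin{algorithmic}[1]
\REQUIRE $S=(v_1,\dots,v_m)\in(\bbF^d)^m$ and $\rho\in(0,1)$.
\STATE Let $T$ be the power of two with $4d^2/\rho^2\le T<8d^2/\rho^2$.
\STATE Compute the chain $V_1\supseteq\dots\supseteq V_T$ of $S$ (Definition~\ref{def:chain}).
\STATE Draw $t\in[T]$ uniformly.
\RETURN $V^*=V_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro:span}]\label{thm:span}
For every field $\bbF$ and every $m\ge 1$, Algorithm~\ref{alg:span} has the following properties.
\begin{enumerate}
\item \textbf{Replicability:} It is $\rho$-replicable.
\item \textbf{Coverage of the input:} For every $S$ and every choice of $t$, we have $V^*\subseteq\Span(S)$ and $|\{i:v_i\notin V^*\}|\le dT<8d^3/\rho^2$.
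\item \textbf{Coverage of the distribution:} If $S\sim\cD^m$ and $m\ge2(dT+\log(1/\delta))/\eps$, then $\cD(V^*)\ge1-\eps$ with probability at least $1-\delta$.
\end{enumerate}
It runs in time $O(md^2\log T)$.
\end{theorem}

We prove Theorem~\ref{thm:span} in Appendix~\ref{app:span}.

\section{PAC Learning of Parities}\label{sec:parities}

The learner adds one deterministic step to $\RandomLevel$.

\begin{algorithm}[H]
\caption{Replicable Parity Learner}
\label{alg:parities}
\begin{algorithmic}[1]
\REQUIRE $S=((x_i,y_i))_{i=1}^m\in(\bbF_2^d\times\bbF_2)^m$ and $\rho\in(0,1)$.
\STATE Run $\RandomLevel$ on $S$ in dimension $d+1$, obtaining $U\subseteq\bbF_2^{d+1}$.
\STATE Apply Gaussian elimination to the equations $\ip{w,x}=y$, one for each vector $(x,y)$ in the canonical basis of $U$.
\RETURN the solution $w$ whose free variables are $0$, or $\bot$ if there is no solution.
\end{algorithmic}
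\end{algorithm}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro:parities}]\label{thm:parities}
Let
\[
m\ge\frac{16(d+1)^3}{\rho^2\eps}+\frac{2\log(1/\delta)}{\eps}.
\]
On $m$ examples, Algorithm~\ref{alg:parities} has the following properties.
\begin{enumerate}
\item \textbf{Replicability:} It is $\rho$-replicable, including on non-realizable distributions.
\item \textbf{Accuracy:} It $(\eps,\delta)$-PAC learns parities.
\end{enumerate}
It runs in time $O(md^2\log m)$.
\end{theorem}

The corresponding time bound in~\cite{NST26} is $O(m^2d^3)$. We prove Theorem~\ref{thm:parities} in Appendix~\ref{app:parities}.

\appendix

\section{Proof of Theorem~\ref{thm:span}}\label{app:span}

\begin{proof}
\textbf{Replicability.}
Two executions with the same coins use the same $t$. By Lemma~\ref{lem:key}, their outputs differ with probability at most $2d/\sqrt T\le\rho$.

\medskip\noindent\textbf{Coverage of the input.}
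Every level is spanned by entries of $S$. An entry that is not stored lies in all levels when it arrives, and levels never shrink. By~\eqref{eq:budget}, at most $dT$ entries are stored.

\medskip\noindent\textbf{Coverage of the distribution.}
After $i$ insertions, let $L_i$ be the last level of the chain and let $N_i$ be the number of entries stored so far. Put
\[
Z_i:=2^{-N_i}\cdot\ind{\cD(L_i)<1-\eps}.
\]
Condition on $v_1,\dots,v_i$. If $Z_i=0$, then $Z_{i+1}=0$, since $L_{i+1}\supseteq L_i$. Otherwise, with probability more than $\eps$ the vector $v_{i+1}$ falls outside $L_i$ and is stored, which halves the factor $2^{-N_i}$. In both cases $\E[Z_{i+1}\mid v_1,\dots,v_i]\le(1-\eps/2)Z_i$. As $Z_0\le1$ and $N_m\le dT$,
\[
\Pr[\cD(L_m)<1-\eps]\le2^{dT}\,\E Z_m\le 2^{dT}e^{-\eps m/2}\le\delta.
\]
The output $V^*$ contains $L_m$, so item~3 follows.

\medskip\noindent\textbf{Running time.}
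With a basis in reduced row echelon form, testing membership in a level or adding a vector to it takes $O(d^2)$ operations. Since the levels are nested, binary search finds the depth of a vector with $O(\log T)$ tests. The nonzero levels form a prefix of the chain, and only they need to be kept in memory. The total is $O(md^2\log T)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:parities}}\label{app:parities}

\begin{proof}
We apply Theorem~\ref{thm:span} in dimension $d+1$, where $T<8(d+1)^2/\rho^2$.

\medskip\noindent\textbf{Replicability.}
The output, including $\bot$, is a function of $U$ alone, so item~1 applies.

\medskip\noindent\textbf{Accuracy.}
Suppose that $z$ realizes $\cD$. The condition $\ip{z,x}=y$ is linear in $(x,y)$ and holds on $S$, so it holds on $U\subseteq\Span(S)$. The system in Step~2 therefore has a solution. By linearity again, the returned $w$ satisfies $\ip{w,x}=y$ for all $(x,y)\in U$. Its error is thus at most $1-\cD(U)$. By item~3, this is at most $\eps$ with probability at least $1-\delta$.

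\medskip\noindent\textbf{Running time.}
Step~1 takes time $O(md^2\log T)$ and Step~2 takes time $O(d^3)$. Both are $O(md^2\log m)$, since $d\le T\le m$.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:lemma}

For chains $V,W$ of length $T$, define
\[
P(V,W):=\sum_{s,t\in[T]}\dim(V_s\cap W_t),
\qquad
\Phi(V,W):=P(V,V)+P(W,W)-2P(V,W).
\]
Both are symmetric in $V$ and $W$. Let $B:=\{t\in[T]:V_t\ne W_t\}$.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By Cauchy--Schwarz and Claims~\ref{clm:upper} and~\ref{clm:lower} below,
\[
(\E|B|)^2\le\E\big[|B|^2\big]\le 2d\cdot\E\,\Phi(V,W)\le4d^2T.
\]
Hence $\Pr[V_t\ne W_t]=\E|B|/T\le2d/\sqrt T$.
\end{proof}

\begin{claim}\label{clm:upper}
The chains $V,W$ of two independent samples from $\cD^m$ satisfy $\E\,\Phi(V,W)\le2dT$.
\end{claim}

\begin{proof}
First let $V,W$ be any chains, and let $V'$ be the result of inserting $x$ into $V$. We show that
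\begin{equation}\label{eq:step}
\Phi(V',W)-\Phi(V,W)\le2\big(h_V(x)-h_W(x)\big)+\ind{x\text{ is stored}}.
\end{equation}
Let $a=h_V(x)$. If $a=T$, the left side is zero and the right side is nonnegative. If $a<T$, then only level $a+1$ changes, and it gains one dimension. Since
\[
P(V,V)=\sum_{s,t}\dim V_{\max(s,t)}=\sum_t(2t-1)\dim V_t,
\]
the term $P(V,V)$ increases by exactly $2a+1$. No summand of $P(V,W)$ decreases. For each of the $h_W(x)$ indices $t$ with $x\in W_t$, the intersection $V_{a+1}\cap W_t$ grows strictly, because it gains $x$. So $P(V,W)$ increases by at least $h_W(x)$, which proves~\eqref{eq:step}.

Now build the two random chains together in $m$ rounds. A round starts from the current chains $V,W$ and draws fresh $x,y\sim\cD$. It inserts $x$ into $V$ to get $V'$, and then $y$ into $W$ to get $W'$. Apply~\eqref{eq:step} to both insertions, exchanging the roles of the chains in the second. Since $h_{V'}(y)\ge h_V(y)$, we get
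\begin{align*}
\Phi(V',W')-\Phi(V,W)\le{}&2\big(h_V(x)-h_W(x)\big)-2\big(h_V(y)-h_W(y)\big)\\
&+\ind{x\text{ is stored}}+\ind{y\text{ is stored}}.
\end{align*}
Conditioned on $V$ and $W$, both $x$ and $y$ have distribution $\cD$, so the first two terms on the right cancel in expectation. Initially $\Phi=0$. Summing over the rounds, the expected final value of $\Phi$ is at most the expected number of entries stored in the two chains. By~\eqref{eq:budget}, this is at most $2dT$.
\end{proof}

\begin{claim}\label{clm:lower}
Any two chains $V,W$ satisfy $|B|^2\le2d\cdot\Phi(V,W)$.
\end{claim}

\begin{proof}
We have $\Phi(V,W)=\sum_{s,t}\varphi(s,t)$, where
\[
\varphi(s,t):=\big[\dim(V_s\cap V_t)-\dim(W_s\cap V_t)\big]+\big[\dim(W_s\cap W_t)-\dim(V_s\cap W_t)\big].
\]
If $s\le t$, both brackets are nonnegative, because $V_s\cap V_t=V_t$ and $W_s\cap W_t=W_t$. As $\varphi(s,t)=\varphi(t,s)$, all the terms $\varphi(s,t)$ are nonnegative.

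Partition $B$ into the sets $B_k:=\{t\in B:\dim V_t+\dim W_t=k\}$ for $k\in[2d]$. If $s,t\in B_k$, then nestedness forces $V_s=V_t$ and $W_s=W_t$. Since $V_t\ne W_t$, it follows that
\[
\varphi(s,t)=\dim V_t+\dim W_t-2\dim(V_t\cap W_t)\ge1.
\]
Keeping only these pairs $(s,t)$ and applying Cauchy--Schwarz,
\[
\Phi(V,W)\ge\sum_{k=1}^{2d}|B_k|^2\ge\frac{|B|^2}{2d}.\qedhere
\]
\end{proof}

\end{document}
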